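\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{An Exact Round Lower Bound for Nonuniformly Convex\\ Consensus Optimization with Arbitrary Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ nodes that minimize the average of their private functions over a time-varying network with condition number $\chi$. Yarmoshik and Klimenko proved that $\Omega(\chi\sqrt{\kappa_g}\log\frac n\chi\log\frac1\eps)$ rounds are necessary, where $\kappa_g$ is the condition number of the average, provided that nodes exchange only linear combinations of gradients. We remove this restriction and replace the order estimate by an explicit integer, defined for all $n,\chi,\kappa_g,\eps$ and asymptotic to $\frac14\chi\sqrt{\kappa_g}\ln\frac n\chi\ln\frac1\eps$. The bound holds for randomized protocols in which each node knows its function completely and sends arbitrary messages. In dimension $d$, messages may have $o(d^2)$ bits for quadratic functions and $e^{cd}$ bits for general convex functions. The number of rounds is exact in the first case and within a factor of two in the second, and both message lengths are essentially the largest possible. The proof embeds pointer chasing into an extremal quadratic and follows the pointer with a transportation inequality.
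\end{abstract}

\section{Introduction}

In consensus optimization, node $i$ of a network holds a function $f_i$, and every node has to approximate the solution $x^*$ of
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
A typical example is the training of one model on data kept by several owners. Nodes talk to their neighbors in synchronous rounds, the links may differ from round to round, and the cost of an algorithm is the number of rounds.

In the \emph{nonuniform} setup, regularity is assumed only for the average: $f$ is $L_g$-smooth and $\mu_g$-strongly convex, with global condition number $\kappa_g=L_g/\mu_g$. The network is described by a bound $\chi$ on the condition number of its communication matrices. For $\chi\ge886$, Yarmoshik and Klimenko \cite{YK26} constructed problems on $n\ge4\chi$ nodes that require
\begin{equation}\label{eq:old}
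\Omega\Big(\chi\sqrt{\kappa_g}\,\log\frac n\chi\,\log\frac1\eps\Big)
\end{equation}
rounds to reach accuracy $\eps$.

This bound concerns \emph{span algorithms}, in which every stored or transmitted vector is a linear combination of computed gradients. Some restriction is unavoidable, because in the LOCAL model the nodes could send each other their entire functions. The span restriction, however, says nothing about nodes that compress or sketch their data. Indeed, the hard functions in \cite{YK26} are tridiagonal quadratics, and describing one takes about as much space as a few gradients. We ask whether \eqref{eq:old} remains true when only the length of the messages is limited, and what the exact number of rounds is.

\subsection{Contribution}

Fix $n\ge2$, $\chi\ge1$, $L_g>\mu_g>0$ and $\eps\in(0,1)$. Our bound is the product of two integers. The network factor is
\begin{equation}\label{eq:D}
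D=\min\{k:u_k=n\},\qquad u_0=1,\quad
u_{k+1}=\left\lceil\frac{nu_k}{u_k+\sigma^2(n-u_k)}\right\rceil,\quad
\sigma=\frac{\chi-1}{\chi+1}.
\end{equation}
The optimization factor is
\begin{equation}\label{eq:K}
K=\min\{k:\tau_k\le\eps\},\qquad \tau_k=\frac1{\cosh k\theta},\quad
\theta=\ln\frac{\sqrt{\kappa_g}+1}{\sqrt{\kappa_g}-1}.
\end{equation}
In a \emph{$b$-bit protocol}, each node knows its own function and the whole network, has unlimited computing power, and sends an arbitrary string of $b$ bits per round. Section~\ref{sec:prelim} gives the full definitions.

\begin{theorem}\label{thm:main}
There is a periodic network on $n$ nodes with condition number at most $\chi$, whose communication matrices are Laplacians of multigraphs, with the following property. For randomized $b$-bit protocols that use fewer than
\[
N=DK
\]
rounds, the worst-case probability of finding an $\eps$-solution tends to $0$ as $d\to\infty$
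\begin{enumerate}
\item[(a)] on convex quadratic problems, if $b=o(d^2)$;
\item[(b)] on convex problems, if $b\le e^{cd}$, where $c>0$ does not depend on $d$.
\end{enumerate}
\end{theorem}

For $4\le\chi\le n$, Claim~\ref{clm:D} below gives
\begin{equation}\label{eq:explicit}
DK\ \ge\ \frac14(\chi-1)(\sqrt{\kappa_g}-1)\ln\frac n\chi\,\ln\frac1\eps ,
\end{equation}
and the ratio of the two sides tends to $1$ as $\chi$, $\kappa_g$, $n/\chi$ and $1/\eps$ grow. The leading constant obtained in \cite{YK26} is $1/2380$. Part (a) covers all methods that exchange $o(d)$ vectors of bounded precision per round, whatever local problems they solve. Part (b) also covers methods that exchange Hessians or derivatives of any fixed order. A version of (a) for finite $d$ is given in \eqref{eq:finite}.

The next theorem shows that both the number of rounds and the message lengths are sharp. Its implied constants may depend on all parameters except $d$.

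\begin{theorem}\label{thm:upper}
On every network with $n$ nodes and condition number at most $\chi$, deterministic protocols find an $\eps$-solution
\begin{enumerate}
\item[(a)] of convex quadratic problems in $DK$ rounds with $b=O(d)$, except possibly in the boundary case $\eps=\tau_K$;
\item[(b)] of convex problems in $2DK$ rounds with $b=O(d)$;
\item[(c)] in $D$ rounds, with $b=O(d^2)$ for convex quadratic problems and $b=e^{O(d)}$ for convex problems.
\end{enumerate}
\end{theorem}

We also determine the complexity in the model of \cite{YK26} itself, where messages are real vectors and the $f_i$ need not be convex. Put $q=1/\kappa_g$ and
\begin{equation}\label{eq:Kstar}
K^*=\min\{k:1+qA_k\ge\eps^{-2}\},\qquad A_0=0,\quad
\sqrt{A_{k+1}}=\frac{\sqrt{1+A_k}+\sqrt{1+qA_k}}{1-q}.
\end{equation}

\begin{theorem}\label{thm:span}
Over networks with $n$ nodes and condition number at most $\chi$, the worst-case round complexity of span algorithms is exactly $DK$ on convex quadratic problems and exactly $DK^*$ on all nonuniform problems. Moreover, $K\le K^*\le2K$.
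\end{theorem}

\section{Related Work}

Round lower bounds for distributed convex optimization go back to Arjevani and Shamir \cite{AS15}, who divided a chain of quadratic terms between two machines so that progress requires alternation. We use the same division. Their multi-round bounds need a structural assumption on the algorithm. Without it they treat a single round, with a threshold of order $d^2$ bits. The dependence on the network was found in \cite{Sca17} for static graphs and in \cite{Kov21} for time-varying graphs. In the nonuniform setup, Mudag \cite{Ye23} gives a static upper bound, and an additional logarithmic factor was shown to be necessary in \cite{KKRY26} for static graphs and in \cite{YK26} for time-varying ones. All these network lower bounds are for span algorithms. Slowly varying networks are studied in \cite{Met23} and, more recently, in \cite{Dvi26}.

The span assumption can often be dropped by rotating the instance at random, as in \cite{Woo18}. That argument limits the number of oracle calls, so it does not apply when a node knows its function. Works that do allow such knowledge, for example \cite{TL87,VWW20}, bound the total number of bits. We are not aware of an earlier proof that $\sqrt{\kappa_g}\log\frac1\eps$ rounds are needed when messages are arbitrary and much longer than a gradient.

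Our round-by-round argument follows the analysis of pointer chasing by Nisan and Wigderson \cite{NW93}, in the information-theoretic form found in \cite{Yeh20}. Pointer chasing was used for lower bounds on networks in \cite{NDP11}, and chains of matrix--vector products over $\mathbb F_2$ were studied in \cite{LLMR19}. To handle real rotations, we measure knowledge of the pointer in Wasserstein distance instead of total variation.

The remaining ingredients have classical sources. The expansion inequality behind \eqref{eq:D} is due to Haemers \cite{Hae95}, and bounding flooding time by expansion is standard \cite{CMPS11}. The number $K$ comes from the optimality of Chebyshev iteration \cite{Nem92}. The number $K^*$ is the exact single-machine oracle complexity, found by Drori and Taylor \cite{DT22,TD23}. Our upper bounds combine the known optimal methods with flooding.

\section{Preliminaries}\label{sec:prelim}

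\subsection{Basic Definitions}

\textbf{Problems.} We abbreviate $L=L_g$ and $\mu=\mu_g$. A differentiable $f$ is $\mu$-strongly convex and $L$-smooth if and only if both $f-\frac\mu2\norm\cdot^2$ and $\frac L2\norm\cdot^2-f$ are convex. A \emph{nonuniform problem} consists of functions $f_i$ with Lipschitz gradients whose average has these properties, normalized by $\norm{x^*}\le1$. We call the problem \emph{convex} if all $f_i$ are convex and $\norm{\nabla f_i(0)}\le nL$. The last condition is used only to round gradients in Theorem~\ref{thm:upper}. In a convex problem every $f_i$ is $nL$-smooth. The problem is \emph{quadratic} if all $f_i$ are polynomials of degree at most two. Outputs $y^{1},\dots,y^{n}$ form an \emph{$\eps$-solution} if $\norm{y^{i}-x^*}\le\eps$ for all $i$.

\medskip\noindent
\textbf{Networks.} A network $\cG$ is a sequence of graphs $G^{(t)}$ on $V=\{1,\dots,n\}$, together with symmetric matrices $W^{(t)}$ such that $W^{(t)}\one=0$ and $W^{(t)}_{ij}=0$ for distinct nonadjacent $i,j$. It has condition number at most $\chi$ if the eigenvalues of all $W^{(t)}$ on $\one^\perp$ lie in a common interval $[\lambda,\chi\lambda]$ with $\lambda>0$. After rescaling, this interval is $[1-\sigma,1+\sigma]$.

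\medskip\noindent
\textbf{Infection and separation.} As in \cite{YK26}, we describe the spread of information as an infection: in each round, all neighbors of infected nodes become infected. Let $S,T\subset V$ be disjoint and nonempty. Write $S_j=S$ for odd $j$ and $S_j=T$ for even $j$. Given an integer $\Delta\ge1$, \emph{phase $j$} consists of rounds $(j-1)\Delta+1,\dots,j\Delta$. The network is \emph{$\Delta$-separating} for $S,T$ if, for every $j$, an infection that occupies $S_j$ at the start of phase $j$ does not meet $S_{j+1}$ during the first $\Delta-1$ rounds of that phase.

\medskip\noindent
\textbf{Distances between distributions.} Relative entropy, in nats, is denoted by $\KL$. For probability measures on a compact metric space, $\cW(\lambda,\lambda')$ is the least expected distance under a coupling of $\lambda$ and $\lambda'$. By Kantorovich duality it equals the supremum of $\int g\,d\lambda-\int g\,d\lambda'$ over $1$-Lipschitz $g$. For the discrete metric it is the total variation distance.

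\subsection{Computation Model}

\textbf{Protocols.} In a $b$-bit protocol, all nodes know the parameters, the entire network and a shared random string. Node $i$ also knows $i$ and $f_i$. In each round it sends one $b$-bit string to all its current neighbors. This string, and the final output, are arbitrary measurable functions of what the node knows and has received. Separate messages to different neighbors can be concatenated at the cost of a factor $n$ in $b$, which does not affect the theorems.

\medskip\noindent
\textbf{Span algorithms.} These are the distributed first-order algorithms of \cite{YK26}. The memory of a node is a subspace of $\R^d$, initially $\{0\}$. A local step enlarges the memory of node $i$ by the gradients of $f_i$ at its points. A communication round enlarges it by the memories of the neighbors. Local steps are free, and each node outputs a point of its memory.

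\section{Main Result}

The proof has three parts. First we build a network on which information needs $D$ rounds to pass between two nodes, in alternating directions. Next we give these nodes random maps $\pi_1,\dots,\pi_K$, alternately, and show that in fewer than $DK$ rounds one of them learns almost nothing about the end of the sequence $v_j=\pi_j(v_{j-1})$. Finally we construct local functions for which $x^*$ is, exactly or nearly, $(\xi_1v_1,\dots,\xi_Kv_K)$ with $\xi_K>\eps$. An $\eps$-solution then carries information about $v_K$.

\subsection{Graph Construction}

\begin{claim}\label{clm:flood}
On every network with condition number at most $\chi$, an infection started at any node and any time covers $V$ within $D$ rounds.
\end{claim}

\begin{proof}
Suppose that a round enlarges the infected set $U$ of size $u$ to a set of size $u'$. Let $R$ be the set of the remaining $r=n-u'$ nodes, so that no edge joins $U$ and $R$. The matrix $I-W^{(t)}$ fixes $\one$ and has norm at most $\sigma$ on $\one^\perp$. Hence
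\[
0=\one_U^\top(I-W^{(t)})\one_R\ge\frac{ur}n-\frac\sigma n\sqrt{u(n-u)\,r(n-r)}.
\]
This gives Haemers' inequality
\begin{equation}\label{eq:haemers}
ur\le\sigma^2(n-u)(n-r),\qquad\text{equivalently}\qquad u'\ge\frac{nu}{u+\sigma^2(n-u)}.
\end{equation}
The last expression is nondecreasing in $u$. By induction, at least $u_k$ nodes are infected after $k$ rounds. The expression lies in $(u,n]$ for $0<u<n$, so $D$ is well defined and $D\le n-1$.
\end{proof}

Two overlapping cliques show that \eqref{eq:haemers} is the only constraint on a round.

\begin{claim}\label{clm:cliques}
Let $U,B,R$ partition $V$ into sets of sizes $u,w,r\ge1$, and let $\varsigma=\sqrt{\frac{ur}{(u+w)(r+w)}}$. There is a Laplacian with nonnegative rational edge weights and no edge between $U$ and $R$ whose eigenvalues on $\one^\perp$ lie in $[1-\varsigma,1+\varsigma]$.
\end{claim}

\begin{proof}
For $A\subset V$, let $\Pi_A$ be the Laplacian of the clique on $A$ with edge weights $1/|A|$. It is the orthogonal projection onto the vectors that are supported on $A$ and sum to zero. Take
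\[
W=\Pi_{U\cup B}+\Pi_{B\cup R}-(1-\varsigma^2)\Pi_B .
\]
An edge inside $B$ has weight $\frac1{u+w}+\frac1{r+w}-\frac{1-\varsigma^2}w=\frac{w}{(u+w)(r+w)}$, so all weights are nonnegative and rational.

The space $\one^\perp$ is the orthogonal sum of the ranges of $\Pi_U,\Pi_B,\Pi_R$ and of the plane spanned by $a=\one_U/u-\one_B/w$ and $a'=\one_R/r-\one_B/w$. On the three ranges, $W$ acts as multiplication by $1$, $1+\varsigma^2$ and $1$. On the plane it is the sum of the projections onto $a$ and onto $a'$. The cosine of the angle between these vectors is $\varsigma$, so the last two eigenvalues are $1\pm\varsigma$.
\end{proof}

\begin{lemma}\label{lem:network}
There is a periodic network with condition number at most $\chi$ that is $D$-separating for $\{1\},\{n\}$ and whose matrices are Laplacians of multigraphs.
\end{lemma}

\begin{proof}
List the nodes in increasing order in odd phases and in decreasing order in even phases. In round $k<D$ of a phase, apply Claim~\ref{clm:cliques} with $U$ the first $u_{k-1}$ nodes, $B$ the next $u_k-u_{k-1}$ nodes, and $R$ the rest. By \eqref{eq:D} and the equivalence in \eqref{eq:haemers}, $\varsigma\le\sigma$. In round $D$ use $\Pi_V$. All nonzero eigenvalues then lie in $[1-\sigma,1+\sigma]$.

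After $D-1$ rounds, an infection started at the first node is confined to the first $u_{D-1}<n$ nodes. Only finitely many matrices occur, so multiplying all of them by one integer makes the weights integral.
\end{proof}

\begin{claim}\label{clm:D}
If $4\le\chi\le n$, then $\dfrac{\ln(n/\chi)}{\ln(1/\sigma)}\le D\le\dfrac{\ln(n/\chi)}{\ln(1/\sigma)}+2\lceil\chi\rceil$.
\end{claim}

\begin{proof}
The denominator in \eqref{eq:D} lies between $\sigma^2n$ and $n$. Therefore $u_{k+1}\le\sigma^{-2}u_k+1$ and $n-u_k\le\sigma^{-2}(n-u_{k+1}+1)$. Summing geometric series, both $u_k$ and $n-u_{D-k}$ are at most $\sigma^{-2k}/(1-\sigma^2)$. Adding the bounds for $u_{\lfloor D/2\rfloor}$ and $n-u_{\lfloor D/2\rfloor}$ gives
\[
n\le\frac{\sigma+\sigma^{-1}}{1-\sigma^2}\,\sigma^{-D}\le\frac{34}{15}\cdot\frac{25\chi}{64}\,\sigma^{-D}\le\chi\sigma^{-D}.
\]

For the upper bound let $a=\lceil\chi\rceil$. Since $D<n$, we may assume $n>2a$. The sequence $u_k$ reaches $a$ within $a-1$ steps. Each step multiplies $u_k/(n-u_k)$ by at least $\sigma^{-2}$, so it reaches $n-a$ within $\lceil\ln(n/a)/\ln(1/\sigma)\rceil$ further steps. At most $a$ steps remain.
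\end{proof}

Inequality \eqref{eq:explicit} and its asymptotic sharpness follow from this claim, from $K=\lceil\operatorname{arcosh}(1/\eps)/\theta\rceil$, and from $\frac2x\le\ln\frac{x+1}{x-1}\le\frac2{x-1}$.

\subsection{Pointer Chasing}

Let $X$ be a compact metric space with a probability measure $\omega$, and let $\nu_0$ be a distribution on $1$-Lipschitz maps $X\to X$. For a distribution $\nu$ on such maps, write $\nu u$ for the law of $\pi(u)$ when $\pi\sim\nu$. We call $\nu_0$ \emph{$\alpha$-diffuse} if $\nu_0u=\omega$ for every $u\in X$ and
\begin{equation}\label{eq:diffuse}
\int\cW(\nu u,\omega)\,d\omega(u)\le\alpha\sqrt{\KL(\nu\,\|\,\nu_0)}\qquad\text{for every }\nu .
\end{equation}
Informally, much less than $\alpha^{-2}$ bits of information about a map say little about its value at a random point.

\begin{claim}\label{clm:diffuse}
Let $\omega$ be the uniform measure on $X$.
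\begin{enumerate}
\item[(a)] If $X$ is the unit sphere of $\R^m$ with the Euclidean metric and $m\ge4$, then Haar measure on $SO(m)$ is $(4/m)$-diffuse.
\item[(b)] If $X$ has $M$ points and the discrete metric, then the uniform distribution on all maps $X\to X$ is $M^{-1/2}$-diffuse.
\end{enumerate}
\end{claim}

\begin{proof}
In both cases $\nu_0u=\omega$ by symmetry.

(a) We use the following concentration inequality: if $g:SO(m)\to\R$ is $1$-Lipschitz for the Frobenius norm and has Haar mean zero, then $\int e^{tg}d\nu_0\le e^{2t^2/(m-2)}$ for $t>0$. It is the Herbst bound for the logarithmic Sobolev inequality on $SO(m)$, which holds with constant $4/(m-2)$ \cite[Chapter~5]{Mec19}. As in \cite{BG99}, the variational formula for entropy gives
\[
t\int g\,d\nu\le\KL(\nu\,\|\,\nu_0)+\frac{2t^2}{m-2}.
\]
Optimizing over $t$ and using duality, we obtain a coupling $(\pi,\pi')$ of $\nu$ and $\nu_0$ with $\E\norm{\pi-\pi'}_F\le\sqrt{8\KL(\nu\|\nu_0)/(m-2)}$. The pair $(\pi u,\pi'u)$ couples $\nu u$ and $\omega$, and
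\[
\int\norm{(\pi-\pi')u}\,d\omega(u)\le\frac{\norm{\pi-\pi'}_F}{\sqrt m}.
\]
It remains to note that $8/(m(m-2))\le16/m^2$.

(b) Here $\nu_0$ is a product measure, so $\sum_u\KL(\nu u\|\omega)\le\KL(\nu\|\nu_0)$. Apply Pinsker's inequality to each term, and then Cauchy--Schwarz.
\end{proof}

Fix $v_0\in X$, draw $\pi_1,\dots,\pi_K$ independently from an $\alpha$-diffuse $\nu_0$, and put $v_j=\pi_j(v_{j-1})$. Let $I_j$ be the list of those $\pi_i$ with $i\equiv j\pmod2$.

\begin{lemma}\label{lem:pointer}
Let the network be $\Delta$-separating for $S,T$. Give the input $I_j$ to the nodes of $S_j$ and no input to the other nodes. Run a deterministic $b$-bit protocol for $K\Delta-1$ rounds, and let $y$ be the output of a node of $S_{K+1}$. Then every bounded measurable $g(y,v)$ that is $1$-Lipschitz in $v$ satisfies
\[
\E\,g(y,v_K)\le\sup_{y'}\int g(y',v)\,d\omega(v)+K\alpha\sqrt C,\qquad C=|S\cup T|\,K\Delta b .
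\]
\end{lemma}

\begin{proof}
For $j<K$, let $Y_j$ and $Z_j$ be the lists of messages sent during phase $j$ by $S_{j+1}$ and by $S_j$, respectively. Let $H_j=(\pi_i,Y_i,Z_i)_{i\le j}$, with $H_0$ empty.

\emph{Dependence of the messages.} At the start of phase $j$, the states of all nodes outside $S_j$ are determined by $(I_{j+1},H_{j-1})$, since $H_{j-1}$ contains everything that $S_j$ has sent. Start an infection at $S_j$ at this moment. By induction on the round, the state of any node that is still uninfected is determined by the same data. The nodes of $S_{j+1}$ are uninfected after $\Delta-1$ rounds, when they choose their last messages of the phase. Thus $Y_j$ is a function of $(I_{j+1},H_{j-1})$, and $y$ is a function of $(I_{K+1},H_{K-1})$. Simulating all nodes outside $S_{j+1}$ shows that $(\pi_j,Z_j)$ is a function of $(I_j,H_{j-1},Y_j)$.

\emph{Independence of the inputs.} Suppose that $I,I'$ are conditionally independent given $H$, and that $Y$ is a function of $(I',H)$. Then $I,I'$ remain conditionally independent given $(H,Y)$, and the conditional law of $I$ does not change. We apply this twice in each phase, first revealing $Y_j$ and then $(\pi_j,Z_j)$. It follows that $I_1,I_2$ are conditionally independent given each $H_j$, and that for $j<K$
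\begin{align}
\lambda_j&:=\operatorname{law}(v_j\mid H_{j-1})=\operatorname{law}(v_j\mid H_{j-1},Y_j),\label{eq:law1}\\
\nu_j&:=\operatorname{law}(\pi_{j+1}\mid H_j)=\operatorname{law}(\pi_{j+1}\mid H_{j-1},Y_j).\label{eq:law2}
\end{align}
In \eqref{eq:law1} we used that $v_j$ is a function of $(I_j,H_{j-1})$. Define $\lambda_K=\operatorname{law}(v_K\mid H_{K-1})$ as well.

\emph{One phase.} Since $H_j$ determines $v_j$, we have $\lambda_{j+1}=\nu_jv_j$. Condition on $(H_{j-1},Y_j)$. This fixes $\nu_j$ by \eqref{eq:law2}, while $v_j$ has law $\lambda_j$ by \eqref{eq:law1}. The function $u\mapsto\cW(\nu_ju,\omega)$ is $1$-Lipschitz, because the maps are. By duality and \eqref{eq:diffuse},
\[
\E\big[\cW(\lambda_{j+1},\omega)\mid H_{j-1},Y_j\big]=\int\cW(\nu_ju,\omega)\,d\lambda_j(u)
\le\cW(\lambda_j,\omega)+\alpha\sqrt{\KL(\nu_j\|\nu_0)}.
\]
The expectation of $\KL(\nu_j\|\nu_0)$ is the mutual information between $\pi_{j+1}$ and $H_j$. It is at most $C$, because $\pi_{j+1}$ is independent of $\pi_1,\dots,\pi_j$ and the rest of $H_j$ consists of at most $C$ bits. As $\lambda_1=\omega$, Jensen's inequality and summation over $j$ give $\E\,\cW(\lambda_K,\omega)\le K\alpha\sqrt C$.

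Finally, condition on $(I_{K+1},H_{K-1})$. This fixes $y$, and by conditional independence $v_K$ still has law $\lambda_K$. One more use of duality proves the lemma.
\end{proof}

\subsection{Objective Construction}

Let $P_k$ be the Chebyshev polynomial of degree $k$ for the interval $[\mu,L]$, normalized by $P_k(0)=1$. On this interval $|P_k|\le\tau_k$. For $k\ge1$, it takes the values $\tau_k,-\tau_k,\dots$ alternately at $k+1$ points, the first being $\mu$ and the last $L$. We begin by writing the quadratic on which $P_{K-1}$ is optimal as a chain of squares.

\begin{lemma}\label{lem:chain}
There are positive numbers $\beta,\xi_1,\dots,\xi_K$ and $p_j,p'_j,s_j$ $(2\le j\le K)$ such that, with $w_j=(s_j^2/p_j+1/p'_j)^{-1}$ and $p'_1=p_{K+1}=0$:
\begin{enumerate}
\item[(i)] $p'_j+p_{j+1}\le L-\mu$ for $1\le j\le K$;
\item[(ii)] $\xi$ minimizes $F(x)=\frac\mu2\norm x^2-\beta x_1+\sum_{j=2}^K\frac{w_j}2(s_jx_{j-1}-x_j)^2$ on $\R^K$;
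\item[(iii)] $\norm\xi=1$, $\beta\le L$, $\xi_K\ge\tau_{K-1}>\eps$, and $r_j:=s_j\xi_{j-1}-\xi_j>0$ for $j\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $K=1$ take $\xi_1=1$ and $\beta=\mu$. Otherwise let $\tau=\tau_{K-1}$, and let $\mu=t_1<\dots<t_K=L$ be the alternation points of $P_{K-1}$. The Lagrange coefficients $\ell_i=\prod_{k\ne i}t_k/(t_k-t_i)$ have signs $(-1)^{i-1}$, and $P(0)=\sum_i\ell_iP(t_i)$ whenever $\deg P<K$. Taking $P=P_{K-1}$ gives $\tau\sum_i|\ell_i|=1$. Let $\Lambda=\operatorname{diag}(t_i)$, and let $z$ be the unit vector with $z_i=\sqrt{\tau|\ell_i|}$. If $\deg P<K$ and $P(0)=1$, then by Cauchy--Schwarz
\begin{equation}\label{eq:cheb}
\norm{P(\Lambda)z}\ge\sum_iz_i^2|P(t_i)|\ge\tau .
\end{equation}

The vectors $\Lambda z,\dots,\Lambda^Kz$ are linearly independent. Apply Gram--Schmidt to them. In the resulting basis $e_1,\dots,e_K$, the operator $\Lambda$ has a symmetric tridiagonal matrix $J$ with nonzero entries next to the diagonal. Changing signs of $e_2,\dots,e_K$, we arrange that $J_{j-1,j}=-c_j<0$. Let $\xi$ be the coordinate vector of $z$. Then $J\xi=\beta e_1$ with $\beta=\norm{\Lambda z}\le L$. Also $|\xi_K|$ is the distance from $z$ to the span of $\Lambda z,\dots,\Lambda^{K-1}z$, which is at least $\tau$ by \eqref{eq:cheb}. The matrix $I-J/L$ is nonnegative and irreducible, so $\xi=\frac\beta L\sum_{k\ge0}(I-J/L)^ke_1$ is positive.

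By the Perron--Frobenius theorem, $J$ has a positive eigenvector $\phi$ with eigenvalue $\mu$. The matrix obtained from $J$ by replacing each $-c_j$ with $c_j$ is similar to $J$, and it has a positive eigenvector $\phi'$ with eigenvalue $L$. Put $s_j=\phi_j/\phi_{j-1}$ and $s'_j=\phi'_j/\phi'_{j-1}$. Omitting terms with $c_1$ or $c_{K+1}$, the eigenvector equations read
\[
J_{jj}-\mu=\frac{c_j}{s_j}+c_{j+1}s_{j+1},\qquad L-J_{jj}=\frac{c_j}{s'_j}+c_{j+1}s'_{j+1}.
\]
Set $p_j=c_j(s_j+s'_j)$ and $p'_j=c_j(1/s_j+1/s'_j)$. Adding the two equations gives (i). We have $w_j=c_j/s_j$, so the first equation gives $F(x)=\frac12x^\top Jx-\beta x_1$, which proves (ii). For $j\ge2$, stationarity in coordinate $j$ says that $w_jr_j=\mu\xi_j+w_{j+1}s_{j+1}r_{j+1}$, without the last term if $j=K$. Backward induction gives $r_j>0$.
\end{proof}

We now replace each coordinate by a block of $m=\lfloor d/K\rfloor$ coordinates. Let $x_1,\dots,x_K\in\R^m$ be the first $K$ blocks of $x\in\R^d$. Equip $\R^m\times\R^m$ with the inner product $\ip\cdot\cdot_j$ whose squared norm is $p_j\norm x^2+p'_j\norm{x'}^2$, and let $\operatorname{dist}_j$ be the corresponding distance. Given a unit vector $v_1$ and closed convex sets $C_j\ni0$, define
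\begin{equation}\label{eq:links}
h_1(x)=\frac\mu2\norm x^2-\beta\ip{v_1}{x_1},\qquad
h_j(x)=\frac12\operatorname{dist}_j^2\big((x_{j-1},x_j),C_j\big)\quad(2\le j\le K).
\end{equation}
These terms are assigned to the nodes by parity:
\begin{equation}\label{eq:assign}
f_i=\frac n{|S|}\sum_{j\text{ odd}}h_j\ \ (i\in S),\qquad
f_i=\frac n{|T|}\sum_{j\text{ even}}h_j\ \ (i\in T),\qquad f_i=0\ \text{ otherwise}.
\end{equation}

\begin{claim}\label{clm:regular}
All $f_i$ are convex and satisfy $\norm{\nabla f_i(0)}\le nL$. Any sum of distinct $h_j$ is $L$-smooth, and $f=\sum_jh_j$ is $\mu$-strongly convex.
\end{claim}

\begin{proof}
In a Euclidean space, half the squared distance to a closed convex set $C$ is convex and differentiable. Subtracting it from $\frac12\norm z^2$ leaves $\sup_{a\in C}(\ip za-\frac12\norm a^2)$, which is also convex. By Lemma~\ref{lem:chain}(i), $\sum_{j\ge2}\norm{(x_{j-1},x_j)}_j^2\le(L-\mu)\norm x^2$. This gives smoothness, and $h_1$ gives strong convexity. Finally, $\norm{\nabla h_1(0)}=\beta\le L$ and $\nabla h_j(0)=0$ for $j\ge2$.
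\end{proof}

In both constructions below, $X$ is a set of unit vectors in $\R^m$ and $h_j$ depends only on $\pi_j$. Hence the function of a node in $S_j$ depends only on $I_j$. Put
\[
\bar x=(\xi_1v_1,\dots,\xi_Kv_K,0),\qquad G_j=w_jr_j\,(s_jv_{j-1},\,-v_j).
\]
Suppose that for every $j\ge2$ the gradient of $h_j$ at $\bar x$, in blocks $j-1$ and $j$, equals $G_j$. Then block $j$ of $\nabla f(\bar x)$ is $\partial_jF(\xi)\,v_j=0$, so $x^*=\bar x$. Rotations achieve this exactly, and arbitrary maps of a nearly orthogonal set achieve it approximately.

\begin{lemma}\label{lem:minimizer}
\begin{enumerate}
\item[(a)] Let $\pi_j\in SO(m)$ and $C_j=\{(u,s_j\pi_ju):u\in\R^m\}$. Then all $f_i$ are quadratic and $x^*=\bar x$.
\item[(b)] Let $X$ be a finite set of unit vectors with $|\ip u{u'}|\le\eta$ for distinct $u,u'\in X$, and let $\pi_j:X\to X$ be arbitrary maps. Put
\[
C_j=\operatorname{conv}\Big(\{0\}\cup\big\{\zeta_j\,(u,s_j\pi_j(u)):u\in X\big\}\Big),\qquad
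\zeta_j=\frac{p_j\xi_{j-1}+p'_js_j\xi_j}{p_j+p'_js_j^2}.
\]
Then $\norm{x^*-\bar x}=O(\sqrt\eta)$, with a constant independent of $d$, $X$ and the maps.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Minimizing over $u$ gives $h_j(x)=\frac{w_j}2\norm{s_j\pi_jx_{j-1}-x_j}^2$, whose gradient at $\bar x$ is $G_j$.

(b) Fix $j\ge2$. Let $z=(\bar x_{j-1},\bar x_j)$, let $a=\zeta_j(v_{j-1},s_jv_j)\in C_j$, and let $a'$ be the projection of $z$ onto $C_j$ in $\norm\cdot_j$. With $Q=\operatorname{diag}(p_jI,p'_jI)$, the gradient of $h_j$ at $\bar x$ is $Q(z-a')$. The definition of $\zeta_j$ gives $Q(z-a)=G_j$.

For $u\in X$,
\[
\ip{G_j}{\zeta_j(u,s_j\pi_j(u))}=w_jr_js_j\zeta_j\big(\ip{v_{j-1}}u-\ip{v_j}{\pi_j(u)}\big).
\]
The difference in parentheses vanishes for $u=v_{j-1}$ and is at most $2\eta$ otherwise. The factor in front of it is positive. Thus $\ip{G_j}a=0$ and, by convexity,
\[
\ip{z-a}{a'-a}_j=\ip{G_j}{a'}\le2\eta\,w_jr_js_j\zeta_j .
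\]
Adding the projection inequality $\ip{z-a'}{a-a'}_j\le0$ gives $\norm{a'-a}_j^2\le2\eta\,w_jr_js_j\zeta_j$. So the gradient of $h_j$ at $\bar x$ differs from $G_j$ by $O(\sqrt\eta)$. Therefore $\mu\norm{x^*-\bar x}\le\norm{\nabla f(\bar x)}=O(\sqrt\eta)$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove a lower bound of $K\Delta$ rounds on every $\Delta$-separating network. Lemma~\ref{lem:network} then gives the theorem. It suffices to bound the success probability on a random problem, so we may fix the shared random string. We may also add idle rounds until there are $K\Delta-1$.

Let $y$ be the output of a node of $S_{K+1}$, and let $\hat y=y_K/\norm{y_K}$, with $\hat y=0$ if $y_K=0$. If $\norm{y-\bar x}\le\eps'<\xi_K$, then $y_K\ne0$ and $\xi_Kv_K$ lies within $\eps'$ of the line spanned by $y_K$. Hence
\begin{equation}\label{eq:decode}
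|\ip{\hat y}{v_K}|\ge\gamma:=\sqrt{1-(\eps'/\xi_K)^2}>0 .
\end{equation}

(a) Draw the $\pi_j$ from Haar measure. By Claim~\ref{clm:regular} and Lemma~\ref{lem:minimizer}(a), this defines a convex quadratic problem, and success implies \eqref{eq:decode} with $\eps'=\eps$. The function $g(y,v)=|\ip{\hat y}v|$ is $1$-Lipschitz in $v$, and its mean over the sphere is at most $m^{-1/2}$. For $m\ge4$, Lemma~\ref{lem:pointer}, Claim~\ref{clm:diffuse}(a) and Markov's inequality give
\begin{equation}\label{eq:finite}
\Pr[\text{success}]\le\frac1\gamma\left(\frac1{\sqrt m}+\frac{4\sqrt{|S\cup T|\,K^3\Delta b}}m\right),\qquad m=\lfloor d/K\rfloor .
\end{equation}
This tends to zero if $b=o(d^2)$.

(b) Multiply $\beta$ and $\xi$ by a common factor slightly below $1$, so that $\norm\xi<1$ while $\xi_K>\eps$. The vector $\xi$ still minimizes $F$ and the $r_j$ stay positive, so Claim~\ref{clm:regular} and Lemma~\ref{lem:minimizer} remain valid. Fix $\eps'\in(\eps,\xi_K)$. Choose $0<\eta\le\gamma^2/2$, independently of $d$, so small that Lemma~\ref{lem:minimizer}(b) gives
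\[
\norm{x^*-\bar x}\le\min\{1-\norm\xi,\ \eps'-\eps\}.
\]
Then $\norm{x^*}\le1$, and success implies \eqref{eq:decode}.

There is a suitable set $X$ of size $M=\lfloor e^{\eta^2m/4}\rfloor$. Indeed, two independent uniform vectors in $\{\pm m^{-1/2}\}^m$ violate $|\ip u{u'}|\le\eta$ with probability at most $2e^{-\eta^2m/2}$, and a union bound applies. Give $X$ the discrete metric and draw the maps $\pi_j$ uniformly.

Suppose that $k$ points $v\in X$ satisfy $|\ip{\hat y}v|\ge\gamma$. Their sum, taken with suitable signs, has norm at least $k\gamma$ and squared norm at most $k+k^2\eta$. Hence $k\le2/\gamma^2$. The indicator of $|\ip{\hat y}v|\ge\gamma$ is $1$-Lipschitz for the discrete metric, so Lemma~\ref{lem:pointer} and Claim~\ref{clm:diffuse}(b) give
\[
\Pr[\text{success}]\le\frac2{\gamma^2M}+\sqrt{\frac{|S\cup T|\,K^3\Delta b}M}.
\]
This tends to zero if $b\le e^{cd}$ with $c=\eta^2/(8K)$.
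\end{proof}

\begin{remark}
Other separating networks give further lower bounds for protocols. A static graph of diameter $\Delta$ is $\Delta$-separating for two nodes at distance $\Delta$, so it requires $K\Delta$ rounds.

We also recover the form of \eqref{eq:old} in terms of the local smoothness constant $L_l$. Let $\chi>1$, let $\varrho\ge3$ be an integer dividing $n$, and let $S$ and $T$ be the first and last $n/\varrho$ nodes. By Claim~\ref{clm:regular}, $L_l\le\varrho L_g$. In Lemma~\ref{lem:network}, start the recursion at $u_0=n/\varrho$ and use phases of length $\Delta=\min\{k:u_k>n-n/\varrho\}$. As $n\to\infty$, for fixed $k$, the ratio $u_k/(n-u_k)$ tends to $\sigma^{-2k}/(\varrho-1)$. For large $n$ this gives a lower bound of $K\ln(\varrho-1)/\ln(1/\sigma)$ rounds.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use two single-machine methods, both started at $0$. For quadratic $f$, take $K$ gradient steps whose step sizes are the reciprocals of the roots of $P_K$. The error is $\norm{P_K(\nabla^2f)x^*}\le\tau_K$.

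For general $f$, take the method ITEM. It evaluates one gradient per step, forms linear combinations with fixed coefficients, and has error at most $(1+qA_k)^{-1/2}\norm{x^*}$ after $k$ steps \cite[Theorem~3]{TD23}. Write $qA_k=\sinh^2a_k$ with $a_k\ge0$. Since $\tanh(\theta/2)=\sqrt q$, recursion \eqref{eq:Kstar} gives
\[
\sinh a_{k+1}>\frac{\sinh a_k+\sqrt q\cosh a_k}{\sqrt{1-q}}=\sinh(a_k+\theta/2).
\]
So the error after $2K$ steps is at most $1/\cosh a_{2K}<\tau_K$. In particular, $K^*\le2K$.

For (a) and (b), all nodes run identical copies of the appropriate method. At each query point $x$, node $i$ rounds $\nabla f_i(x)$ to within $\delta\le1$. For the next $D$ rounds, every node sends the table of rounded gradients that it knows. By Claim~\ref{clm:flood}, all nodes then compute the same average, which is within $\delta$ of $\nabla f(x)$.

The number of steps is fixed and $\nabla f$ is $L$-Lipschitz. By induction on the step, the iterates are bounded and differ from the exact ones by $O(\delta)$, uniformly in $d$. In both cases the error bound of the exact method is strictly below $\eps$, so a $\delta$ independent of $d$ suffices. The local gradients have norm at most $nL(1+\norm x)$, so they lie in a ball of radius $R$ independent of $d$. This ball has a $\delta$-net of size $(1+2R/\delta)^d$, and a table takes $O(d)$ bits.

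For (c), the nodes flood only once. For a convex problem, each node sends its rounded gradients at all points of a $\delta$-net of the unit ball, which takes $e^{O(d)}$ bits. For a quadratic problem, it sends $\nabla f_i(0)$ and its Hessian, the latter rounded in operator norm. The same volume bound shows that this takes $O(d^2)$ bits. In both cases every node learns $\nabla f$ on the net up to an error $O(\delta)$. It outputs a net point $y$ with the smallest approximate gradient. Some net point is within $\delta$ of $x^*$, so $\mu\norm{y-x^*}\le\norm{\nabla f(y)}=O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Without rounding, the two methods above are span algorithms. They give the upper bounds $DK$ and $DK^*$.

For the lower bounds, let $E_i\subset\R^k$ be the span of the first $i$ coordinate vectors. Suppose that $f=h_1+\dots+h_k$ up to a constant, where
\begin{equation}\label{eq:zero}
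\nabla h_j(E_i)\subset E_i\quad\text{whenever }i\ne j-1 .
\end{equation}
Assign the $h_j$ by \eqref{eq:assign} on the network of Lemma~\ref{lem:network}. We claim that immediately after round $jD$ all memories lie in $E_j$. This holds initially, for $j=0$. Assume it for $j-1$ and start an infection at $S_j$. The gradients of nodes outside $S_j$ preserve $E_{j-1}$, so the memories of uninfected nodes stay in $E_{j-1}$. The gradients of nodes outside $S_{j+1}$ preserve $E_j$, and $S_{j+1}$ is uninfected before round $jD$. This proves the claim. It also shows that the memory of $S_{k+1}$ lies in $E_{k-1}$ before round $kD$. So $kD$ rounds are needed whenever $|x^*_k|>\eps$.

For convex quadratic problems, take $k=K$ and the terms of $F$ in Lemma~\ref{lem:chain}, with $h_1=\frac\mu2\norm x^2-\beta x_1$. They satisfy \eqref{eq:zero}, and $\xi_K>\eps$.

For nonuniform problems, take $k=K^*$. Drori and Taylor construct an $L$-smooth, $\mu$-strongly convex $f$ on $\R^k$ such that
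\[
\nabla f(E_i)\subset E_{i+1}\ \ (i<k),\qquad\norm{x^*}\le1,\qquad|x^*_k|\ge(1+qA_{k-1})^{-1/2}.
\]
This is the function in the proofs of \cite[Theorem~4 and Corollary~4]{DT22}, and the constant is expressed through $A_{k-1}$ in \cite[Section~2.3]{TD23}. By \eqref{eq:Kstar}, $|x_k^*|>\eps$. Let $x_{\le j}$ be the projection of $x$ onto $E_j$, and put
\[
h_j(x)=f(x_{\le j})-f(x_{\le j-1}).
\]
These functions have Lipschitz gradients and sum to $f-f(0)$. The gradient of $h_j$ always lies in $E_j$. For $x\in E_{j-2}$ it equals $\partial_jf(x)\,e_j=0$. Thus \eqref{eq:zero} holds.

Finally, $K\le K^*$ because convex quadratic problems are nonuniform problems, and $K^*\le2K$ was shown above.
\end{proof}

\section{Conclusion}

The lower bound \eqref{eq:old} does not depend on how nodes access their functions or on the form of their messages. In high dimension, and outside the boundary case $\eps=\tau_K$, Chebyshev iteration with flooding solves quadratic problems in exactly the optimal number of rounds until messages are long enough to carry a constant fraction of a Hessian. For general convex functions, the same lower bound persists up to exponentially long messages.

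Two questions remain. For convex problems that are not quadratic, we locate the complexity of protocols only between $DK$ and $2DK$. The exact value $DK^*$ in Theorem~\ref{thm:span} relies on the span restriction and on local functions that need not be convex. In addition, \eqref{eq:finite} is informative only when $d$ is polynomially large in $K$ and $D$, and it would be useful to know the trade-off between rounds and message length in moderate dimension.

\end{document}
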